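# On the Size of Trees That Cut at Local Minima of Impurity-Based Splitting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a decision tree must be if every cut has to be a local minimum of the splitting rule. For Entropy, the number of classes determines the exponent. If data with $m$ classes and no repeated values can be classified with $s$ leaves, then $O_m(s^{m-1})$ leaves suffice under this restriction, whatever the number of samples or attributes. For every $m$ this order is attained. The upper bound also holds for Gini and, when there are two classes, for every strictly convex ∩ impurity measure.

## 1 Introduction

A decision tree is usually grown by sorting the samples in a leaf along an attribute and scoring each cut by the average impurity of the two parts it creates. The most common impurity measures are

$$\mathrm{Ent}(p)=-\sum_a p_a\log p_a \qquad\text{and}\qquad \mathrm{Gini}(p)=1-\sum_a p_a^2 ,$$

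where $p$ is the vector of class proportions. Plotting the score against the position of the cut gives the *splitting curve* of the attribute.

Fayyad and Irani (1992) proved that the Entropy curve is minimized at a boundary point, that is, between samples of different classes. Codrington and Brodley (1997) traced this to the *minima-free property*: for any strictly convex ∩ (concave) measure, the curve has no local minimum inside a run of samples from one class. Elomaa and Rousu (2000) narrowed the candidates further for data with repeated values.

These results say where the local minima cannot lie. We ask what can be built from those that remain. Call a tree *locally greedy* if each of its cuts is a local minimum of a splitting curve computed at that node.

> If the data can be classified by a tree with $s$ leaves, how many leaves does the best locally greedy tree need?

The closest work we know concerns the weaker restriction to boundary points. Figure 1 of Codrington and Brodley (1997) shows a tree that profits from cutting inside a run. Lin, Zhong, Hu, Rudin, and Seltzer (2020) and Hu, Chen, and Allen (2026) show that discarding such cuts can exclude the optimal tree. That restriction is mild, since a cut inside a run can be replaced by cuts at the two ends of the run. Local minima are harder to work with: they can be arbitrarily many runs apart, and they move after every cut. It is not evident that any bound in terms of $s$ exists.

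We show that for Entropy and $m$ classes the answer is $\Theta_m(s^{m-1})$. The result bears on three issues:

- **Search.** Guarantees for greedy induction typically rest on a weak learning hypothesis (Kearns & Mansour, 1999) or on a monotone target (Blanc, Lange, & Tan, 2020). Without either assumption, the local minima always contain a tree of size polynomial in $s$, for fixed $m$.
- **Lookahead.** The lower bound applies to every procedure that places thresholds by minimizing Entropy, however well it chooses the attributes.
- **Classes.** With two classes only a constant factor is lost. Each further class costs another factor of order $s$.

Sections 2 and 3 collect the background and notation. Section 4 proves the two bounds for Entropy, and Section 5 draws their consequences and treats other measures.

## 2 Mathematical Preliminaries

**Definition 1** An *impurity measure* $I$ is, in this paper, a continuous, strictly convex ∩ function on the probability simplex that vanishes at its vertices. For a vector $v\ge0$ of class counts with sum $|v|$, put $\Phi(v)=|v|\,I(v/|v|)$ and $\Phi(0)=0$.

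The first two facts follow from this definition and the homogeneity of $\Phi$. The third follows from Pascal's rule.

**Fact 1** $\Phi(v)+\Phi(w)\le\Phi(v+w)$, with equality exactly when $v$ and $w$ are linearly dependent. Hence $\Phi$ is convex ∩, and strictly so along any segment not contained in a line through the origin.

**Fact 2** If $\Phi$ is differentiable at a probability vector $r$, then $\nabla\Phi(r)\cdot r=I(r)$, and $\nabla\Phi(r)\cdot\ell>I(\ell)$ for every probability vector $\ell\ne r$.

**Fact 3** $\sum_{j=0}^{q}\binom{D+j}{j}=\binom{D+q+1}{q}$. The numbers $G(\lambda,\rho)=\sum_{j=0}^{\lambda-1}\binom{\rho}{j}$ satisfy $G(1,\rho)=G(\lambda,0)=1$ and, for $\lambda\ge2$ and $\rho\ge1$,

$$G(\lambda,\rho)=G(\lambda,\rho-1)+G(\lambda-1,\rho-1).$$

## 3 Notation

A training set $S$ consists of finitely many samples with real attributes and class labels. We assume that no two samples share a value of any attribute. Each internal node of a tree compares one attribute with a threshold. A set of samples is *pure* if it contains only one class, and a tree is *consistent* with $S$ if no leaf contains two classes.

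Sorting the $N$ samples at a node along an attribute gives a *sequence*. We let the $n$th sample occupy the interval $[n-1,n]$. For $0\le x\le N$, define

$$\begin{aligned}
N_a&=\text{the number of samples of class }a,\\
L_a(x)&=\text{the length of the part of }[0,x]\text{ occupied by class }a,\\
R_a(x)&=N_a-L_a(x),\\
\delta_a(x)&=L_a(x)-xN_a/N .
\end{aligned}$$

For $0<x<N$, the class proportions on the two sides are $\ell(x)=L(x)/x$ and $r(x)=R(x)/(N-x)$. Note that $\sum_a\delta_a=0$ and that $\delta_a$ has the sign of $\ell_a-r_a$. The splitting curve is

$$F(x)=\Phi(L(x))+\Phi(R(x)).$$

Up to a rescaling of both axes, this is the continuous splitting rule $f(x)$ of Codrington and Brodley (1997). A *local minimum* always means a local minimum of $F$ in $(0,N)$.

**Definition 2** A tree is *locally greedy* for $I$ if every internal node is impure and is cut at a local minimum of the splitting curve of some attribute, computed from the samples at that node.

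We write $s(S)$ for the least number of leaves of a consistent tree, and $s_I(S)$ for the least number of leaves of a consistent locally greedy tree. Our upper bounds also apply to trees that make errors, in the following sense.

**Definition 3** A tree $T'$ *subsumes* $T$ on $S$ if, for every leaf of $T'$, its samples are pure or all lie in one leaf of $T$.

Splitting the pure leaves of $T'$ along the leaves of $T$ then gives a refinement of $T$. By Fact 1, the average impurity of $T'$ is therefore at most that of $T$. If $T$ is consistent, so is $T'$.

## 4 Theorems and Proofs

This section contains:

- a procedure that imitates an arbitrary cut using local minima only;
- a proof that, for Entropy, each intermediate step eliminates a class on one side of the cut, which gives the upper bound;
- a training set on which every locally greedy tree is large, which gives the matching lower bound.

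### 4.1 Approaching a Cut through Local Minima

**Lemma 4.1** *The splitting curve of an impure sequence has the following properties.*

1. *It is piecewise strictly monotone, and its local minima are boundary points.*
2. *$F(x)\le F(0)=F(N)$ for $0<x<N$, with equality exactly when $\ell(x)=r(x)$.*
3. *If $F$ is increasing immediately to the left of $t$, then the longest interval $[u,t]$ on which it is increasing begins at a local minimum. The mirror statement holds if $F$ is decreasing immediately to the right of $t$.*

**Proof:** Part 1 is the minima-free property. Over a run of class $a$, both $L$ and $R$ move parallel to the $a$th axis, and at least one of them has a positive entry for another class. By Fact 1, $F$ is strictly convex ∩ over the run. Part 2 is also a case of Fact 1. In part 3 we have $u>0$ by part 2, and then $F$ is decreasing immediately to the left of $u$ by part 1. □

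Let $t$ be an integer with $0<t<N$. The procedure APPROACH($t$) maintains a *window* with $t$ in its interior, initially the whole sequence. If the window is pure, it stops. Otherwise it computes the splitting curve of the window and applies the first rule that fits.

1. If $t$ is a local minimum, cut at $t$ and stop.
2. *Left step.* If the curve is increasing immediately to the left of $t$, cut at the start of the longest increasing interval that ends at $t$.
3. *Right step.* Otherwise the curve is decreasing immediately to the right of $t$. Cut at the end of the longest decreasing interval that starts at $t$.

After a left or right step, the part containing $t$ becomes the window and the procedure repeats.

The window shrinks at each step, so the procedure terminates. By Lemma 4.1, all its cuts are permitted in a locally greedy tree. Each resulting piece lies on one side of $t$, except possibly a final pure window. We denote the successive left ends of the window by

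$$0=u_0<u_1<\dots<u_p<t .$$

### 4.2 The Upper Bound for Entropy

**Theorem 4.1** *Let $S$ have at most $m\ge2$ classes, and let $T$ be any tree, with leaves at depths $D_1,\dots,D_s$. Then $T$ is subsumed on $S$ by a tree that is locally greedy for Entropy and has at most*

$$U_m(T)=3\sum_{i=1}^{s}\binom{D_i+m-2}{m-2}-2$$

*leaves.*

**Proof:** There are three stages.

- Lemma 4.2 reads the slope of the curve from the signs of the $\delta_a$.
- Lemma 4.3 deduces that a rising stretch of the curve omits a class seen earlier.
- An induction on $T$ counts the leaves produced by APPROACH.

**Lemma 4.2** *Consider the Entropy curve of an impure sequence. Inside a sample of class $a$, the derivative $F'$ has the sign of $-\delta_a$. An integer $n$, with a sample of class $a$ immediately to its left and one of class $b$ immediately to its right, is a local minimum if and only if*

$$\delta_a(n)>0>\delta_b(n).$$

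**Proof:** Since $\partial\Phi/\partial v_a=-\log(v_a/|v|)$, we have $F'=\log(r_a/\ell_a)$ inside a sample of class $a$. This gives the first statement. Over such a sample, $\delta_a$ is strictly increasing. Hence $F$ is decreasing immediately to the left of $n$ exactly when $\delta_a(n)>0$, and increasing immediately to the right exactly when $\delta_b(n)<0$. □

Thus a cut is a local minimum when each of its two neighbors lies on the side where its own class is more frequent. In the sequence $aababb$, for example, the boundary points 2 and 4 are local minima, while 3 is not.

**Lemma 4.3** *If the Entropy curve is increasing on $[u,t]$, where $u<t$ are integers, then some class occurs in $(0,u)$ and does not occur in $(u,t)$.*

**Proof:** By Lemma 4.2, $\delta_c\le0$ throughout any sample of class $c$ in $[u,t]$. Let $a$ be the class of the sample $[t-1,t]$, and put $x=t-\frac12$. Then $\delta_a(x)<0$, so $\delta_b(x)>0$ for some $b\ne a$.

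Suppose $b$ occurs in $(u,t)$, and let its last occurrence there end at $y\le t-1$. Then $\delta_b(y)\le0$, and $\delta_b$ decreases from $y$ to $x$. This contradicts $\delta_b(x)>0$. So $b$ is absent from $(u,t)$. Since $L_b(x)>0$, it occurs in $(0,u)$. □

We now prove the theorem by induction on $T$, for all $m$ at once. Put $U_1(T)=1$, which suffices for a pure set. If $T$ is a leaf or $S$ is pure, one leaf is enough. Otherwise let $T_L$ and $T_R$ be the subtrees of the root. Fact 3 gives

$$\sum_{q=1}^{m}\bigl(U_q(T_L)+U_q(T_R)\bigr)=U_m(T)-4(m-2)\le U_m(T). \tag{1}$$

If the root sends all of $S$ to one side, apply the induction hypothesis to that subtree and use (1).

Otherwise the root cuts the sequence of its attribute at some $t$, and we run APPROACH($t$). Applying Lemma 4.3 to the window of the $i$th left step shows that $(u_i,t)$ contains fewer classes than $(u_{i-1},t)$. Therefore $p\le m-1$, and the pieces

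$$(u_0,u_1),\ (u_1,u_2),\ \dots,\ (u_p,t)$$

contain at most $m,\ m-1,\ \dots,\ m-p$ classes, respectively. On each piece, use the induction hypothesis to subsume $T_L$. Do the same on the right with $T_R$.

The total number of leaves is at most the left side of (1). If the procedure ends with a pure window, the two pieces adjacent to $t$ form a single leaf, which only lowers the count. Theorem 4.1 follows. □

### 4.3 The Lower Bound for Entropy

**Theorem 4.2** *Let $m\ge2$ and $h\ge1$ be integers, and put $k=\lceil(h+1)\log_2(427m)\rceil$. There is a training set $S$ with $m$ classes and no repeated values such that*

$$s(S)\le m^2k\qquad\text{and}\qquad s_{\mathrm{Ent}}(S)\ge\sum_{j=0}^{m-1}\binom hj .$$

**Proof:** We hide each useful cut in a long stretch from which one class is missing. The curve falls throughout that stretch, so a locally greedy tree has to cut beyond it. Such a cut splits off a subproblem that has lost only one class. The argument runs as follows.

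- We construct $S$ and select certain nodes of an arbitrary locally greedy tree.
- Lemmas 4.4 and 4.5 show that the useful cuts are unavailable at a selected node, provided that its box is regular.
- Lemma 4.6 shows that regularity persists down the tree.
- Pascal's rule then counts the leaves.

**The training set.** There are $mk$ *indices* $i$. Each has a *color* $c(i)\in\{1,\dots,m\}$, and each color is used $k$ times. Colors are identified with classes. Index $i$ has two attributes, $A_i$ and $B_i$. The range of $A_i$ consists of three zones:

$$\mathrm{On}=[-14m-1,-1),\qquad \mathrm{Decoy}=[-1,0),\qquad \mathrm{Off}=[0,1).$$

The range of $B_i$ is $[0,1)$, divided into the blocks $K_a=[\frac{a-1}{m},\frac am)$. For each class $a$, define a region in the $(A_i,B_i)$ plane:

$$P_{i,a}=\begin{cases}
\mathrm{Off}\times[0,1) & \text{if } c(i)=a,\\[2pt]
\bigl((\mathrm{Decoy}\cup\mathrm{Off})\times[0,1)\bigr)\cup(\mathrm{On}\times K_a) & \text{if } c(i)\ne a.
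\end{cases}$$

Its area is 1 in the first case. In the second case it is 16, of which 14 lies over On. We say that index $i$ is *on* at a point if $A_i\in\mathrm{On}$.

Put $H=2^h$ and $\varepsilon=7^{h-2k}$. We take $\eta>0$ sufficiently small in terms of $m$ and $h$, and then an integer $M$ sufficiently large in terms of $m$, $h$ and $\eta$. The samples of class $a$ are the points of $\prod_iP_{i,a}$ that have all coordinates in the grid

$$\Gamma_a=\{(mz+a)/(mM):z\in\mathbb Z\}$$

and have at least one index on.

Different classes share no attribute value. We remove the repetitions within a class by increasing the coordinates by distinct amounts smaller than $1/(mM)$. This preserves zones, blocks, and the order of distinct values. A cut at a boundary point is then still a threshold cut in the unperturbed coordinates. By Lemma 4.1 we may work with those coordinates from now on.

If index $i$ is on, the block containing $B_i$ gives the class. A tree can therefore test $A_i<-1$ for each index in turn and finish with $m$ leaves at the first success. The last test is unnecessary, so $s(S)\le m^2k$.

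**The selected nodes.** Let $T'$ be a consistent locally greedy tree. We must show that it has at least $G(m,h)$ leaves. Since $G(m,h)\le H$, we may assume that its depth is less than $H$. Each node of $T'$ corresponds to a box $\prod_i(X_i\times Y_i)$, where $X_i$ and $Y_i$ are the remaining ranges of $A_i$ and $B_i$.

A selected node carries a set of *live* colors and a set of *touched* indices. The root is selected, with all colors live and no index touched. A selected node is *active* if it has at least two live colors and fewer than $h$ touched indices. The *body* of index $i$ is

$$Z_i=\begin{cases}X_i\cap\mathrm{Off}&\text{if }c(i)\text{ is live},\\ X_i\cap(\mathrm{Decoy}\cup\mathrm{Off})&\text{otherwise}.\end{cases}$$

It is a final segment of $X_i$, and

$$Z_i\times Y_i\subseteq P_{i,c}\qquad\text{for every live }c. \tag{2}$$

Suppose an active node is cut on an attribute of index $i$. Call the cut *eligible* if $i$ is untouched and either the attribute is $B_i$, or the attribute is $A_i$ and $c(i)$ is live. Children are selected by three rules.

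- **(R1)** If the cut is eligible and both parts of the cut interval have length at least $\eta$, select both children. In both, $i$ becomes touched. If the attribute is $A_i$, the color $c(i)$ also ceases to be live in the left child.
- **(R2)** For any other eligible cut, and any other cut on $B_i$, select a child that receives at least half of the interval.
- **(R3)** For an ineligible cut on $A_i$, select the right child if it receives at least a fraction $\eta$ of $Z_i$. Otherwise select the left child.

Only (R1) changes the live colors or touched indices. An active node is *regular* if it satisfies both of the following.

- **(i)** For every untouched $i$, the interval $Y_i$ has lost at most $H\eta$ of its original length. If $c(i)$ is also live, the same holds for $X_i$.
- **(ii)** For every $i$, we have $|Y_i|\ge\eta^H$, $|Z_i|\ge\eta^H$ and $|X_i|\le60m|Z_i|$.

At a given node, let $n_{i,a}$ count the points of $\Gamma_a^2$ in $P_{i,a}\cap(X_i\times Y_i)$, and put $n_a=\prod_in_{i,a}$. Thus $n_a$ counts the class $a$ grid points in the box before those with no index on are discarded.

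**Lemma 4.4** *At a regular node, let $c$ be a live color.*

1. *$n_c>0$, and $n_a\le2\cdot17^k(61m)^h\,n_c$ for every class $a$.*
2. *Let $i$ be untouched, with a live color other than $a$. Among the $n_{i,a}$ points, some have $A_i\in[-\frac12,0)$, and at most a fraction $\frac17$ are not on.*
3. *Let $j$ be untouched, with color $c$, and let $\theta\in X_j$ be at distance at least $\eta$ from the left end of $X_j$. For $a\ne c$, let $q_a$ be the fraction of the $n_{j,a}$ points with $A_j<\theta$. Then $q_a\ge(1-\varepsilon)q_b>0$ for all $a,b\ne c$.*

**Proof:** As $M\to\infty$, each planar count divided by $M^2$ tends to the corresponding area, uniformly over all boxes and thresholds. It is therefore enough to check the inequalities for areas, with some slack and with denominators bounded away from zero. Write $\mu_{i,a}$ for the area corresponding to $n_{i,a}$.

By (2) and (ii), $\mu_{i,c}\ge|Z_i||Y_i|\ge\eta^{2H}$. For part 1 we distinguish three kinds of index.

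**Case 1** *$i$ is touched.* Then $\mu_{i,a}\le|X_i||Y_i|\le60m\,\mu_{i,c}$. So $n_{i,a}\le61m\,n_{i,c}$. There are fewer than $h$ such indices.

**Case 2** *$i$ is untouched and $c(i)=c$.* Then $\mu_{i,a}\le16$ and $\mu_{i,c}\ge(1-H\eta)^2$. So $n_{i,a}\le17n_{i,c}$. There are at most $k$ such indices.

**Case 3** *$i$ is untouched and $c(i)\ne c$.* For every $a\ne c(i)$,

$$\mu_{i,a}=|X_i\setminus\mathrm{On}|\,|Y_i|+|X_i\cap\mathrm{On}|\,|Y_i\cap K_a|,
\qquad \tfrac1m-H\eta\le|Y_i\cap K_a|\le\tfrac1m . \tag{3}$$

For $a=c(i)$, the area is at most the first term. Hence $\mu_{i,a}\le\mu_{i,c}/(1-mH\eta)$ for all $a$. For small $\eta$ and large $M$, these indices together contribute a factor of at most 2.

Multiplying the three contributions proves part 1.

For part 2, condition (i) shows that $X_i$ contains $[-\frac12,0)$, and that the fraction of the area lying outside On tends to $2/16$ as $\eta\to0$.

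For part 3, apply (3) to $X_j$ and to its part left of $\theta$. The latter area is at least $\eta/(2m)$. The area fractions for any two classes other than $c$ have ratio at least $(1-mH\eta)^2$, which exceeds $1-\varepsilon$ for small $\eta$. □

**Lemma 4.5** *At a regular node with at least three live colors, a cut on $A_j$ to which (R1) applies has threshold $\theta>-\frac12$.*

**Proof:** Suppose $\theta\le-\frac12$, and put $c=c(j)$. Let $N_a$ count the class $a$ samples at the node, and let $L_a$ count those left of $\theta$. Put $N=\sum_aN_a$ and $x=\sum_aL_a$. Class $c$ occurs only in the Off zone of $A_j$, so $L_c=0$.

**Claim 1** *For every $a$ we have $(1-\varepsilon)n_a\le N_a\le n_a$. For $a\ne c$ we also have $(1-\varepsilon)q_an_a\le L_a\le q_an_a$.*

This is trivial if $n_a=0$. Otherwise choose one of the $n_a$ points uniformly at random. Its pairs $(A_i,B_i)$ are independent. At least two live colors differ from $a$, and together they have at least $2k-h$ untouched indices other than $j$. By Lemma 4.4(2), conditionally on any value of $(A_j,B_j)$, the probability that no index is on is at most $7^{h-2k}=\varepsilon$. The claim follows.

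**Claim 2** *The proportion $w=N_c/N$ exceeds $3\varepsilon$.*

Claim 1 and Lemma 4.4(1) give $1/w\le4m\,17^k(61m)^h$. By the choice of $k$,

$$\frac{3\varepsilon}{w}\le12m\Bigl(\frac{17}{49}\Bigr)^k(427m)^h<2^{-k}(427m)^{h+1}\le1 .$$

**Claim 3** *$\delta_a(x)>0$ for every class $a\ne c$ present at the node.*

Let $Q>0$ be the largest value of $L_b/N_b$ over the classes present. Since $L_c=0$, we have $x/N\le(1-w)Q$. Claim 1, Lemma 4.4(3) and Claim 2 now give

$$\frac{L_a}{N_a}\ge(1-\varepsilon)^3Q>(1-w)Q\ge\frac xN ,$$

which is the claim.

Finally, take a live class other than $c$. By Lemma 4.4(1,2) and the conditional estimate in Claim 1, the node contains a sample of that class with $A_j\in[-\frac12,0)$. So the first sample to the right of the cut has $A_j<0$, and its class $b$ is not $c$. Claim 3 gives $\delta_b(x)>0$. By Lemma 4.2 the cut is not a local minimum, a contradiction. □

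**Lemma 4.6** *Every active node is regular and impure.*

**Proof:** We prove regularity by induction on the depth. The root is regular. The intervals named in (i) have been cut only by eligible cuts falling under (R2). Each such cut removes a length less than $\eta$, so (i) holds.

For (ii), first consider an active left child produced by (R1) on $A_i$. Its parent is regular and has at least three live colors. By Lemma 4.5, the new body contains $[-1,-\frac12)$. In this case, as in every other, one step retains at least a fraction $\eta$ of $|Y_i|$ and of $|Z_i|$. This gives the two lower bounds.

The ratio $|X_i|/|Z_i|$ is at most $28m+4$ whenever $|Z_i|\ge\frac12$. This covers the left children just considered, and all nodes at which $i$ is untouched and has a live color. Passing to a right child cannot increase the ratio, because the body is a final segment. If a cut on another index ends the life of $c(i)$, the body can only grow. The only remaining change is a left move under (R3), which multiplies the ratio by at most $(1-\eta)^{-1}$. So the ratio never exceeds $(28m+4)(1-\eta)^{-H}\le60m$.

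For impurity, let $c$ and $c'$ be distinct live colors. We have $n_c>0$, and some index of color $c'$ is untouched because $k>h$. By Lemma 4.4(2), that index is on at one of the $n_c$ points. Hence the node contains a sample of class $c$, and likewise one of class $c'$. □

It remains to count. We show, working upward, that a selected node with $\lambda$ live colors and $h-\rho$ touched indices has at least $G(\lambda,\rho)$ leaves in its subtree.

At an inactive node this bound is 1. An active node is impure, so it is cut. Under (R2) or (R3), the selected child has the same $\lambda$ and $\rho$. Under (R1), the two children together have at least

$$G(\lambda,\rho-1)+G(\lambda-1,\rho-1)=G(\lambda,\rho)$$

leaves. At the root we obtain $G(m,h)$, which proves Theorem 4.2. □

## 5 Applications

We first combine the two theorems, and then carry the upper bound over to other impurity measures.

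### 5.1 Entropy

**Theorem 5.1** *For each fixed $m\ge2$, the largest value of $s_{\mathrm{Ent}}(S)$ over training sets with $m$ classes and $s(S)\le s$ is $\Theta(s^{m-1})$ as $s\to\infty$.*

**Proof:** For the upper bound, use Theorem 4.1 with $D_i\le s-1$. For the lower bound, use Theorem 4.2 with the largest $h$ for which $m^2k\le s$. This $h$ is proportional to $s$. □

**Corollary 5.2** *With no restriction on the number of classes, the largest value of $s_{\mathrm{Ent}}(S)$ subject to $s(S)\le s$ lies between $2^{\Omega((s/\log s)^{1/3})}$ and $s\,4^s$.*

**Proof:** A consistent tree with $s$ leaves allows at most $s$ classes, so Theorem 4.1 gives the upper bound. Theorem 4.2 with $h=m-1$ gives $s(S)=O(m^3\log m)$ and $s_{\mathrm{Ent}}(S)\ge2^{m-1}$. □

One could instead require $F(n)\le F(n\pm1)$ at each cut. Since $F$ is strictly convex ∩ over each sample, every such cut is a local minimum in our sense. The lower bounds therefore hold under this stricter requirement too. We have not proved the upper bounds for it.

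### 5.2 Gini

Codrington and Brodley (1997, Theorem 5.2) show that $I_\alpha(p)=1-\sum_ap_a^\alpha$ is strictly convex ∩ for every $\alpha>1$. Gini is the case $\alpha=2$.

**Theorem 5.3** *For every $m\ge2$ there is a constant $C_m$ with the following property. For all $\alpha>1$, on any training set with at most $m$ classes, a tree with $s$ leaves and depth $D\ge1$ is subsumed by a locally greedy tree for $I_\alpha$ with at most $C_m\,sD^{m-2}$ leaves.*

**Proof:** We replace Lemma 4.3 by a piecewise version and show that this is still enough to control APPROACH.

**Claim 1** *Let the curve of an impure sequence be increasing on $[u,t]$. Then $(u,t)$ can be divided at $m-1$ or fewer points, called switches, into intervals each of which omits a class that occurs earlier in the sequence.*

Put $\beta=\alpha-1$ and

$$g_a=\partial_a\Phi(r)-\partial_a\Phi(\ell)=\alpha(\ell_a^\beta-r_a^\beta)+\beta\sum_b(r_b^\alpha-\ell_b^\alpha).$$

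Inside a sample of class $a$ we have $F'=-g_a$. For $x\in(u,t)$, call the classes that maximize $g_a(x)$ the *leaders* at $x$. Equivalently, they maximize

$$L_a^\beta-\tau R_a^\beta,\qquad \tau=\bigl(x/(N-x)\bigr)^\beta. \tag{4}$$

Since $F(x)<F(t)$, Lemma 4.1(2) gives $\ell\ne r$. A leader therefore has $\ell_a>r_a$, so it has occurred before $x$. By Fact 2, $\sum_a\ell_ag_a>0$, so a leader also has $g_a>0$. On the other hand, the class of any sample whose closed interval contains $x$ has $g_a(x)\le0$. Thus every leader at $x$ is absent from a neighborhood of $x$.

In that neighborhood, $L_a$ and $R_a$ are constant for these classes, while $\tau$ is strictly increasing. By (4), the leaders just before $x$ are those leaders at $x$ with the largest $R_a$. The leaders just after $x$ are those with the smallest $R_a$. Among classes tied in (4), a smaller $R_a$ implies a smaller $L_a$, and hence a smaller $N_a$.

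So the set of leaders is locally constant except at isolated points, and at each such point their common value of $N_a$ strictly drops. There can be at most $m-1$ such points, which proves the claim.

**Claim 2** *APPROACH makes fewer than $(m+1)^m$ left steps, and likewise for right steps.*

We show by induction on $j$ that any $(m+1)^j$ consecutive pieces $(u_{i-1},u_i)$ together contain more than $j$ classes. The case $j=0$ is clear, and the case $j=m$ gives the claim.

Suppose that $(m+1)^j$ consecutive pieces, starting with $(u_{i-1},u_i)$, contain only a set $E$ of at most $j$ classes. Divide them into $m+1$ consecutive groups of $(m+1)^{j-1}$ pieces. By induction, each group contains all of $E$.

When the cut at $u_i$ was made, the window began at $u_{i-1}$, and its curve was increasing on $[u_i,t]$. This interval contains the last $m$ groups, and one of them has no switch in its interior. By Claim 1, that group omits a class that occurs earlier in the window. Such a class belongs to $E$, a contradiction.

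**Claim 3** *Given an impure sequence and a cut $t$, locally greedy cuts can divide the sequence into at most $C=8m(m+1)^m$ pieces, all of which omit a class of the sequence, except at most one lying left of $t$ and one lying right of $t$.*

Run APPROACH($t$). If there is a left step, take the switches that Claim 1 gives for $(u_1,t)$ in the window of the first such step. Mark the floor and the ceiling of each switch. Do the same on the right.

For each of these at most $4(m-1)$ marks in turn, run APPROACH in the current piece that has the mark in its interior, if there is one. By Claim 2, at most $C$ pieces result.

Apart from the outermost piece on each side of $t$, every piece is now pure or lies in one of the intervals supplied by Claim 1. In either case it omits a class, as claimed.

Let $V_q(T)$ be the worst-case number of leaves needed to subsume $T$ on sets with at most $q$ classes. Then $V_1(T)=1$, and $V_q=1$ for a single leaf. Claim 3 gives

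$$V_q(T)\le V_q(T_L)+V_q(T_R)+C\,V_{q-1}(T).$$

Unrolling this yields $V_q(T)\le s+C\sum_vV_{q-1}(T_v)$, where $T_v$ ranges over the subtrees rooted at internal nodes. In particular, $V_2(T)\le(C+1)s$. The leaf counts of the $T_v$ sum to at most $sD$, so induction on $q$ gives

$$V_q(T)\le(C+1)^{q-1}sD^{q-2}.\qquad\square$$

### 5.3 Two Classes

**Theorem 5.4** *With two classes, all impurity measures have the same local minima. Consequently $s_I(S)\le3s(S)-2$ for every strictly convex ∩ measure $I$.*

**Proof:** Let the classes be $a$ and $b$. Over a sample of class $a$, the counts $L_b$ and $R_b$ are fixed. By Fact 1, the function

$$z\mapsto\Phi(z,L_b)+\Phi(N_a-z,R_b)$$

is strictly convex ∩ on $[0,N_a]$ and is largest where $z/N_a=L_b/N_b$. So $F$ rises where $L_a/N_a<L_b/N_b$ and falls where $L_a/N_a>L_b/N_b$, whatever $I$ may be. The bound is then Theorem 4.1 with $m=2$. □

## 6 Conclusion

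For data with $m$ classes, no repeated values, and a consistent tree with $s$ leaves, we have shown that

- the local minima of Entropy always contain a consistent tree with $O_m(s^{m-1})$ leaves, and the exponent cannot be lowered;
- the same upper bound holds for Gini and for every measure $1-\sum_a p_a^\alpha$ with $\alpha>1$;
- for two classes, $3s-2$ leaves suffice under every strictly convex ∩ measure.

The lower bound uses the particular form of the Entropy slope, so the exact exponent for Gini remains open when $m\ge3$. It also uses a number of attributes proportional to $s$, and we do not know the answer in fixed dimension. Finally, convexity alone gives the minima-free property, but we do not know whether it gives any bound on $s_I(S)$ in terms of $s(S)$ for three or more classes.
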